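# GENERALIZED RESOLVENTS OF LINEAR MONOTONE OPERATORS AND A CHARACTERIZATION OF HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal point algorithm $x_n=(I+r_nAJ)^{-1}x_{n-1}$ for linear maximal monotone operators $A\subset E^*\times E$. A smooth, strictly convex and reflexive Banach space $F$ is shown to be a Hilbert space if and only if, in $E=\ell_2(F)$, the algorithm with constant parameters always converges strongly. In an infinite-dimensional $L_p$ space with $1<p<\infty$ and $p\ne2$, the algorithm with $r_n=\exp(n^\beta)$, $\beta\ge0$, always converges strongly if and only if $\beta\ge1/2$.

*2020 Mathematics Subject Classification.* Primary 47H05, 47J25; Secondary 46C15.

*Key words and phrases.* Duality mapping, generalized nonexpansive retraction, generalized resolvent, linear monotone operator, proximal point algorithm.

## 1. Introduction

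Let $A$ be a maximal monotone operator on a real Hilbert space $H$, and consider the inclusion $0\in Az$. The *proximal point algorithm* of Martinet [12] and Rockafellar [14] starts from $x_0\in H$ and puts
$$x_n=(I+r_nA)^{-1}x_{n-1}\quad(n=1,2,\dots),\tag{1.1}$$
where $r_n>0$. If $A$ has a zero and $\liminf_n r_n>0$, the sequence converges weakly. Güler [7] showed that strong convergence can fail, and Solodov and Svaiter [15] enforced it by adding a projection onto the intersection of two half-spaces.

In Hilbert spaces, the difficulty is caused by the nonlinearity of $A$. Call $A$ *odd* if its graph is symmetric about the origin, and *linear* if its graph is a linear subspace. For such operators no modification is needed; see also [1, 2].

**Theorem 1.1** (Brézis & Lions [5]). *Let $A$ be an odd maximal monotone operator on a Hilbert space and suppose that $\sum_nr_n^2=\infty$. Then the sequence (1.1) converges strongly to a zero of $A$.*

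Now let $E$ be a smooth, strictly convex and reflexive Banach space with duality mapping $J$, and let $A\subset E^*\times E$ be maximal monotone. With the generalized resolvent $P_r=(I+rAJ)^{-1}$ of Ibaraki and Takahashi [8], the algorithm becomes
$$x_n=P_{r_n}x_{n-1}\quad(n=1,2,\dots).\tag{1.2}$$
For weak convergence of the dual form of (1.2) under weak sequential continuity of the duality mapping, see [9]. Following [10, 15], Kohsaka and Takahashi [11] added a retraction step to (1.2). They assumed that $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, that $A^{-1}0\neq\emptyset$ and that $\liminf_nr_n>0$. Their sequence converges strongly to $Rx_0$, where $R$ is the sunny generalized nonexpansive retraction onto $J^{-1}A^{-1}0$. Strong convergence without such a step is known for alternating generalized projections onto two subspaces with closed sum in uniformly convex and uniformly smooth spaces [4]. We know of no earlier result deciding whether Theorem 1.1, or its linear case, extends to (1.2).

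In this paper we show that it does not, and that the obstruction is isometric. Suppose that $E$ contains an isometric copy of a space $\ell_p(F)$ which is not a Hilbert space, and let $r_n=r\exp(n^\beta)$ with $0\le\beta<1/2$. Then (1.2) fails to converge strongly for some single-valued linear $A$ (Theorem 4.2). For $\beta>0$ the operator is nuclear and skew. For $\beta=0$, that is, for constant parameters, it is closed and densely defined, and we do not claim that it is bounded. Thus the retraction step of [11] cannot be omitted even for linear equations in $\ell_p$, $p\neq2$.

The main tool is a description of a large set of matrices of the form $\langle x_k,Jx_n\rangle$ (Theorem 3.5). We then prove a substitute for Theorem 1.1 in smooth and uniformly convex spaces (Theorem 5.2). Finally, we deduce a characterization of Hilbert spaces (Corollary 6.1) and show that the exponent $1/2$ is exact in every infinite-dimensional $L_p$ with $1<p<\infty$, $p\ne2$ (Corollary 6.2).

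## 2. Preliminaries

All spaces are real. For a smooth Banach space $E$ and $x\in E$, we write $Jx$ for the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The mapping $J$ is homogeneous and norm-to-weak\* continuous. If $x$ belongs to a closed subspace $Y$, then $Jx|_Y$ is the value at $x$ of the duality mapping of $Y$.

The modulus of convexity of $E$ is
$$\delta_E(\varepsilon)=\inf\{1-\|x+y\|/2:\|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\varepsilon\}.$$
It is nondecreasing and at most $\varepsilon/2$. The space is *2-uniformly convex* if $\delta_E(\varepsilon)\ge c\varepsilon^2$ for some $c>0$. For $1<s\le2$, the inequality
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(s-1)\|y\|^2$$
holds in $L_s$ [3], and hence in $\ell_2(L_s)$. So these spaces are 2-uniformly convex.

Let $E$ be smooth, strictly convex and reflexive. A set $A\subset E^*\times E$ is *monotone* if $\langle a-a',z-z'\rangle\ge0$ for all $(z,a),(z',a')\in A$. It is *maximal monotone* if, in addition, no larger set is monotone. In that case, for $x\in E$ and $r>0$, exactly one $y\in E$ satisfies $x\in y+rAJy$, and this point is $P_rx$; see [8, 13]. A linear operator $A$ is *skew* if $\langle Az,z\rangle=0$ on its domain.

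Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A retraction $R$ of $E$ onto $C$ is *sunny generalized nonexpansive* if $R(Rx+t(x-Rx))=Rx$ and $\phi(Rx,y)\le\phi(x,y)$ for $x\in E$, $y\in C$ and $t\ge0$.

**Lemma 2.1** ([8, 11]). *Let $E$ be smooth, strictly convex and reflexive, let $C_*\subset E^*$ be nonempty, closed and convex, and put $C=J^{-1}C_*$. There is a unique sunny generalized nonexpansive retraction $R$ of $E$ onto $C$. A point $u\in C$ equals $Rx$ if and only if $\langle x-u,Jy-Ju\rangle\le0$ for all $y\in C$.*

We also need a standard extension lemma.

**Lemma 2.2.** *Every densely defined linear monotone operator from $E^*$ into $E$ has a single-valued linear maximal monotone extension.*

*Proof.* By Zorn's lemma, its graph is contained in a set $A$ that is maximal among monotone linear subspaces of $E^*\times E$. Suppose that $A\cup\{(z,a)\}$ is monotone. For $(z',a')\in A$ and $\lambda\ne0$,
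$$\langle a'+\lambda a,z'+\lambda z\rangle=\lambda^2\langle a-(-a'/\lambda),z-(-z'/\lambda)\rangle\ge0.$$
Hence $A+\mathbb R(z,a)$ is monotone and $(z,a)\in A$. So $A$ is maximal monotone, and in particular closed.

If $(0,a)\in A$, then $\langle a'+\lambda a,z'\rangle\ge0$ for all $(z',a')\in A$ and all $\lambda$. Thus $a$ annihilates the dense domain of $A$, and $a=0$. $\square$

We use the Fourier transform $\hat f(\xi)=\int f(u)e^{-iu\xi}\,du$. A *kernel* is a real function of two real variables, and a function $f$ of one variable is identified with the kernel $f(u-v)$. A symmetric kernel is *positive definite* if all its finite restrictions are positive semidefinite matrices. An even, continuous and integrable function with a nonnegative integrable Fourier transform is positive definite.

## 3. Results on Gram kernels

In this section, $1<p<\infty$ and $F\neq\{0\}$ is a finite-dimensional smooth normed space. We assume that $\ell_p(F)$ is not a Hilbert space, that is,
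$$p\ne2\quad\text{or}\quad F\text{ fails the parallelogram law.}\tag{3.1}$$
Let $jy=\|y\|^{p-2}Jy$, with $j0=0$, be the gradient of $\|y\|^p/p$ on $F$. It is continuous. On the unit sphere of $\ell_p(F)$, the duality mapping applies $j$ to each coordinate.

For a finite set $D$, call a matrix *elementary* if it equals $(\langle y_u,jy_v\rangle)_{u,v\in D}$ for some vectors $y_u\in F$. Let $\mathcal G(D)$ be the convex cone of finite sums of elementary matrices. An elementary matrix has trace $\sum_u\|y_u\|^p$. Hence $\mathcal G(D)$ is generated by a compact set of matrices of trace one, and it is closed.

Let $\mathcal G$ be the set of kernels on $\mathbb R^2$ whose restriction to $D\times D$ belongs to $\mathcal G(D)$ for every finite $D\subset\mathbb R$. This convex cone is stable under dilation of the variables and under integration against positive measures. Throughout, $\gamma$ denotes a standard Gaussian random variable and $\mathbb E$ denotes expectation.

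**Lemma 3.1.** *Let $G\in\mathcal G$ and let $\Lambda$ be a positive definite kernel that is constant on the diagonal. Then $\Lambda G\in\mathcal G$ and $\Lambda\in\mathcal G$.*

*Proof.* We may assume that $\Lambda(u,u)=1$. Given a finite set $D$, let $(\gamma_u)_{u\in D}$ be a centered Gaussian vector with covariance $\Lambda$. Since $\mathbb E(\gamma_u\mid\gamma_v)=\Lambda(u,v)\gamma_v$,
$$\mathbb E\langle\gamma_uy_u,j(\gamma_vy_v)\rangle=\mathbb E|\gamma|^p\cdot\Lambda(u,v)\langle y_u,jy_v\rangle.$$
This gives $\Lambda G\in\mathcal G$. For the last assertion, take $G=1$. $\square$

We fix an odd function $\chi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, such that $g=\chi'$ satisfies
$$g(0)=1\quad\text{and}\quad\hat g(\xi)>0\ \ (\xi\ne0).\tag{3.2}$$
To obtain one, take an even smooth $\omega\ne0$ supported in $[-1/2,1/2]$ and put $\omega_1(u)=e^{-u^2}(\omega*\omega)(u)$. Then $\hat\omega_1>0$ everywhere, and $\chi=\omega_1'/\omega_1''(0)$ has the required properties.

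Our first use of (3.1) produces an element of $\mathcal G$ whose Fourier transform is negative at high frequencies.

**Lemma 3.2.** *There is $m\in\mathbb N$ with the following property. If $f$ is even, continuous and integrable, and*
$$\sup_\xi\,(1+\xi^2)^m|\hat f(\xi)|<\infty,\tag{3.3}$$
*then $g-\delta f\in\mathcal G$ for some $\delta>0$.*

*Proof.* We first claim that there are $y,z,w\in F$ and an integer $N\ge2$ such that
$$\int_0^{2\pi}\langle w,j(y+z\cos\theta)\rangle\cos N\theta\,d\theta>0.\tag{3.4}$$
Otherwise each even function $j(y+z\cos\theta)$ is affine in $\cos\theta$, so that $j(y+z)+j(y-z)=2jy$ for all $y,z$. Taking $z=y$ gives $p=2$, and then $j$ is additive. Expanding $\langle y\pm z,j(y\pm z)\rangle$ gives the parallelogram law, contrary to (3.1).

Put $X(\theta)=y+z\cos\theta-\varepsilon w\cos N\theta$. Since $jX$ is even,
$$\frac1{2\pi}\int_0^{2\pi}\langle X(\theta+u),jX(\theta+v)\rangle\,d\theta=g_1(u-v),$$
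where $g_1(u)=c_0+c_1\cos u+c_N\cos Nu$. Thus $g_1\in\mathcal G$. By (3.4) and the continuity of $j$, we can fix $\varepsilon>0$ so that $c_N<0$.

Choose $\Lambda\ne0$ such that $\hat\Lambda$ is smooth, even, nonnegative and supported in $[-1/4,1/4]$. Then $g_2=\Lambda g_1\in\mathcal G$ by Lemma 3.1. The function $\hat g_2$ is nonpositive on $[5/4,\infty)$, is negative on a subinterval of $[7/4,\infty)$, and vanishes on $[N+1,\infty)$. Hence we can fix $m$ so large that
$$I:=\int_0^\infty\xi^{2m-1}\hat g_2(\xi)\,d\xi<0.$$
The even, continuous and integrable function $g_3(u)=\int_0^1g_2(u/\lambda)\lambda^{2m-2}\,d\lambda$ belongs to $\mathcal G$, and
$$\hat g_3(\xi)=\int_0^1\hat g_2(\lambda\xi)\lambda^{2m-1}\,d\lambda=I\xi^{-2m}\qquad(|\xi|\ge N+1).$$
By Lemma 3.1, $g_4(u)=g_3(u)\cos((N+2)u)$ also belongs to $\mathcal G$. Its transform is the mean of $\hat g_3(\xi\pm(N+2))$. So there is $c>0$ such that
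$$\hat g_4(\xi)\le-c(1+\xi^2)^{-m}\quad\text{whenever }|\xi|\le1\text{ or }|\xi|\ge2N+3.$$
For the remaining $\xi$, the function $\hat g_4$ is bounded and $\hat g$ has a positive lower bound. Consequently, there are $\delta_0,c'>0$ with $\hat g-\delta_0\hat g_4\ge c'(1+\xi^2)^{-m}$ on $\mathbb R$.

By (3.3), $g-\delta_0g_4-\delta f$ is positive definite for small $\delta>0$. It belongs to $\mathcal G$ by Lemma 3.1, and adding $\delta_0g_4$ finishes the proof. $\square$

We fix this $m$. Define $W$ by $\hat W(\xi)=c_W(1+\xi^2)^{-m}$, where $c_W>0$ is chosen so that $W(0)=1$.

Call a kernel $H\in C^\infty(\mathbb R^2)$ *admissible* if it vanishes for $|u-v|\ge2$ and vanishes, together with its first derivatives, on the diagonal. We write $\|H\|_k$ for the supremum of the absolute values of all partial derivatives of $H$ of order at most $k$.

**Lemma 3.3.** *If $Q$ is symmetric and admissible and $\|Q\|_{2m}\le4^{-m-1}c_W$, then $W+Q$ is positive definite and equals $1$ on the diagonal.*

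*Proof.* Let $\mu$ be a finite real combination of point masses. Let $\psi$ be its convolution with $u^{m-1}e^{-u}1_{\{u>0\}}/(m-1)!$, so that $(1+d/du)^m\psi=\mu$. Plancherel's theorem gives
$$\iint W(u-v)\,d\mu(u)\,d\mu(v)=c_W\|\psi\|_{L_2}^2.$$
Integration by parts gives
$$\iint Q\,d\mu\,d\mu=\iint\big[(1-\partial_u)^m(1-\partial_v)^mQ\big]\psi(u)\psi(v)\,du\,dv.$$
The kernel in brackets is bounded by $4^m\|Q\|_{2m}$ and is supported in $|u-v|\le2$. So the last integral has absolute value at most $4^{m+1}\|Q\|_{2m}\|\psi\|_{L_2}^2$. $\square$

Our second use of (3.1) deals with antisymmetric perturbations.

**Lemma 3.4.** *There are $\varepsilon_1>0$ and an even, continuous and integrable function $f$ satisfying (3.3) such that $f+K\in\mathcal G$ for every antisymmetric admissible $K$ with $\|K\|_{2m+1}\le\varepsilon_1$.*

*Proof.* For $y,w\in F$, put $h_w(y)=\mathbb E\,\gamma\langle w,j(y+\gamma w)\rangle$. Differentiating the Gaussian density shows that $\Phi(\tau)=\mathbb E\|y+(\tau+\gamma)w\|^p/p$ satisfies $\Phi''(\tau)=h_w(y+\tau w)$.

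Suppose that every $h_w$ is constant. Then $\Phi(\tau)+\Phi(-\tau)-2\Phi(0)$ does not depend on $y$. Replace $w$ by $\varepsilon w$, take $\tau=1/\varepsilon$ and let $\varepsilon\to0$. Comparing with $y=0$, we obtain
$$\|y+w\|^p+\|y-w\|^p-2\|y\|^p=2\|w\|^p\qquad(y,w\in F).$$
The choice $y=w$ gives $p=2$, so the identity contradicts (3.1). Hence $h_w(z)\ne h_w(0)$ for some $w,z\in F$.

Take a smooth, even, $2\pi$-periodic function $\zeta$ with values in $[0,1]$. Put
$$h(\theta)=h_w(\zeta(\theta)z),\qquad k(\theta)=\mathbb E\langle z,j(\zeta(\theta)z+\gamma w)\rangle.$$
Both functions are even. Let $h_0$ and $h_1$ be the mean values of $h(\theta)$ and $h(\theta)\cos\theta$. As $\zeta$ tends in measure to the indicator of $\{\cos\theta>0\}$, the number $h_1$ tends to $(h_w(z)-h_w(0))/\pi$. We fix $\zeta$ with $h_1\ne0$ and define
$$f_0(u)=\frac1{2\pi}\int_0^{2\pi}\zeta(\theta+u)k(\theta)\,d\theta,\qquad f(u)=e^{-u^2}\big(f_0(u)+h_0W(u)\big).$$
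The function $f_0$ is smooth, even and periodic. So $\hat f$ is the sum of a Schwartz function and a multiple of the convolution of $\hat W$ with a Gaussian, and (3.3) holds.

Given $K$, put
$$Q(u,v)=\frac{e^{(u-v)^2}K(u,v)}{h_1\sin((u-v)/2)}$$
for $0<|u-v|<2$, and $Q=0$ elsewhere. Since
$$K(u,v)=(u-v)\int_0^1(\partial_uK)(v+\lambda(u-v),v)\,d\lambda,$$
the kernel $Q$ is smooth and $\|Q\|_{2m}\le C\|K\|_{2m+1}$, with $C$ independent of $K$. It is symmetric and zero on the diagonal, hence admissible. If $\varepsilon_1$ is small, Lemma 3.3 shows that for every $\theta$ the kernel
$$\Lambda_\theta(u,v)=W(u-v)+Q(u,v)\sin\Big(\theta+\frac{u+v}2\Big)$$
is positive definite with diagonal $1$.

On a finite set $D$, let $(\gamma_u)$ be a centered Gaussian vector with covariance $\Lambda_\theta$, and put $X_u=\zeta(\theta+u)z+\gamma_uw$. Conditioning on $\gamma_v$, we get
$$\mathbb E\langle X_u,jX_v\rangle=\zeta(\theta+u)k(\theta+v)+\Lambda_\theta(u,v)h(\theta+v).$$
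Thus the right-hand side belongs to $\mathcal G$. Since $h$ is even, its mean value in $\theta$ is
$$f_0(u-v)+h_0W(u-v)+h_1Q(u,v)\sin\frac{u-v}2.$$
Multiplying by the positive definite kernel $e^{-(u-v)^2}$ and using Lemma 3.1, we obtain $f+K\in\mathcal G$. $\square$

These lemmas yield the main result of the section.

**Theorem 3.5.** *Under (3.1), there are $M\in\mathbb N$ and $\varepsilon>0$ with the following property. Let $H$ be admissible with $\|H\|_M\le\varepsilon$, and let $\{u_n\}$ increase strictly to $\infty$. Then there are unit vectors $Y_n\in\ell_p(F)$ such that*
$$\langle Y_k,JY_n\rangle=g(u_k-u_n)+H(u_k,u_n)\quad\text{for all }k,n.$$
*Each $Y_n$ has finite support, and each coordinate lies in the support of only finitely many $Y_n$.*

*Proof.* Put $M=2m+1$ and take $f$ from Lemma 3.4. By Lemma 3.2, $g-\delta(f+W)\in\mathcal G$ for some $\delta>0$. An admissible kernel $H'$ is the sum of a symmetric admissible $Q$ and an antisymmetric admissible $K$, and
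$$g+H'=\big(g-\delta(f+W)\big)+\delta(W+Q/\delta)+\delta(f+K/\delta).$$
By Lemmas 3.1, 3.3 and 3.4, there is $\varepsilon>0$ such that $g+H'\in\mathcal G$ whenever $\|H'\|_M\le2\varepsilon$.

We next localize. Take an even, nonnegative $\omega\in C_c^\infty(\mathbb R)$ with $\int\omega^p=1$, and put
$$e_L(u-v)=\int_{\mathbb R}\omega(u/L-\tau)\,\omega(v/L-\tau)^{p-1}\,d\tau.$$
Then $e_L$ is smooth and even, and $e_L(0)=1$. Moreover, $e_L\to1$ on $[-2,2]$ with all derivatives as $L\to\infty$. For large $L$ we can therefore write $g+H=e_L\cdot(g+H')$, where $H'$ is admissible and $\|H'\|_M\le2\varepsilon$. The required matrix is then the sum over $i\in\mathbb Z$ of the matrices
$$(g+H')(u_k,u_n)\int_i^{i+1}\omega(u_k/L-\tau)\,\omega(u_n/L-\tau)^{p-1}\,d\tau.$$

The $i$th matrix is supported on $D_i\times D_i$, where $D_i=\{n:u_n/L\in[i,i+1]+\operatorname{supp}\omega\}$. Each $D_i$ is finite, and each $n$ lies in finitely many $D_i$. Since $j(\lambda y)=\lambda^{p-1}jy$ for $\lambda\ge0$, the $i$th matrix belongs to $\mathcal G(D_i)$. Write it as a finite sum of elementary matrices.

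Assign a separate coordinate of $\ell_p(F)$ to each family $(y_n)_{n\in D_i}$ that occurs in these sums. In that coordinate, let $Y_n$ equal $y_n$ if $n\in D_i$, and $0$ otherwise. The diagonal entries give $\|Y_n\|^p=1$, and all the assertions follow. $\square$

## 4. Failure of strong convergence

We construct first the matrix $\langle x_k,Jx_n\rangle$, then the vectors, and last the operator. Describing an iteration through its Gram matrix is familiar from performance estimation in Hilbert spaces [6].

**Lemma 4.1.** *Let $r>0$ and $0\le\beta<\alpha<1/2$. Put $r_n=r\exp(n^\beta)$ and $u_n=n^\alpha$. There is a smooth kernel $G$, defined for all large $u$ and $v$, with the following properties:*

(a) *for large $k$ and $n$, the number $\big(G(u_{k-1},u_n)-G(u_k,u_n)\big)/r_k$ is antisymmetric in $(k,n)$;*

(b) *$\partial_uG=\partial_vG$ on the diagonal;*

(c) *$G(u,v)=0$ for $|u-v|\ge3/2$, and $G(T+u,T+v)\to g(u-v)$ as $T\to\infty$, locally uniformly with all derivatives.*

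*Proof.* Let $S^a$ be the class of smooth functions $f$, defined for large $t$, with $f^{(i)}(t)=O(t^{a-i})$ for all $i\ge0$. These classes are invariant under translations, and $S^aS^{a'}\subset S^{a+a'}$. If $f\in S^a$ with $a<0$, and $\Phi$ is smooth with $\Phi(y)=O(y^k)$ at $0$, then $\Phi\circ f\in S^{ka}$.

For large real $t$, put
$$r_t=r\exp(t^\beta),\quad \ell(t)=\beta t^{\beta-1},\quad U(t)=t^\alpha,\quad\eta(t)=U(t)-U(t-1),$$
$$Z(t)=g(\eta(t))\big(U'(t)+U'(t-1)\big)+\ell(t)\chi(\eta(t)).$$
We first solve the equation
$$b(t-\tfrac12)Z(t)=2b(t)U'(t).\tag{4.1}$$
Since $\eta\in S^{\alpha-1}$ and $g$ is even, both $g(\eta)$ and $\chi(\eta)/\eta$ belong to $1+S^{2\alpha-2}$. The quotients
$$\frac{U'(t)+U'(t-1)}{2U'(t-\frac12)}\quad\text{and}\quad\frac{\eta(t)}{U'(t-\frac12)}$$
are even analytic functions of $1/(t-\frac12)$ with value $1$ at $0$. So they belong to $1+S^{-2}$. Hence
$$\frac{Z(t)}{2U'(t-\frac12)}\in1+\frac{\ell}{2}+S^{2\alpha-2}.$$
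We also have $\log(r_{t-1/2}/r_t)\in-\ell/2+S^{\beta-2}$ and $\ell^2\in S^{2\alpha-2}$. The terms $\pm\ell/2$ cancel, and so
$$\Theta(t):=\log\frac{r_{t-1/2}\,Z(t)}{2r_t\,U'(t-\frac12)}\in S^{2\alpha-2}.$$
Because $\alpha<1/2$, the series $\kappa(t)=-\sum_{i\ge1}\Theta(t+i/2)$ converges and defines an element of $S^{2\alpha-1}$. It satisfies $\kappa(t)-\kappa(t-\frac12)=\Theta(t)$. Therefore $b(t)=e^{\kappa(t)}r_t/U'(t)$ solves (4.1), and
$$(\log b)'\in S^{\beta-1},\qquad b(t)\eta(t)/r_t\in1+S^{2\alpha-1}.\tag{4.2}$$

Now define
$$B(s,t)=b\Big(\frac{s+t}2\Big)\chi\big(U(s)-U(t)\big),\qquad G\big(U(s),U(t)\big)=\frac{B(s,t-1)-B(s,t)}{r_t}.$$
The number in (a) equals
$$\frac{B(k-1,n-1)-B(k-1,n)-B(k,n-1)+B(k,n)}{r_kr_n}.$$
Since $B$ is antisymmetric, (a) holds.

The operator $\partial_s-\partial_t$ annihilates functions of $s+t$. Applied to $G(U(s),U(t))$ at $s=t$, it gives $\big(b(t-\frac12)Z(t)-2b(t)U'(t)\big)/r_t$. Thus (4.1) implies (b).

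The first assertion of (c) holds because $\eta(t)\to0$. For the second, let $V(u)=u^{1/\alpha}$ and put
$$b_T(u,v)=\frac{b\big(\frac12V(T+u)+\frac12V(T+v)\big)}{b(V(T))},$$
$$\eta_T(v)=\eta(V(T+v)),\qquad q_T(v)=\frac{b(V(T))\,\eta_T(v)}{r_{V(T+v)}}.$$
For bounded $u$, the $i$th derivative of $V(T+u)$ is $O(V(T)^{1-i\alpha})$. By (4.2) and the chain rule, each derivative of $\log b_T$ of order $i\ge1$ is $O(V(T)^{\beta-i\alpha})$ on bounded sets. Since $b_T(0,0)=1$ and $\beta<\alpha$, we have $b_T\to1$, locally uniformly with all derivatives.

In the same sense, $f(V(T+v))\to0$ whenever $f\in S^a$ with $a<0$. Thus $\eta_T\to0$. By (4.2), also $q_T(v)b_T(v,v)\to1$, so $q_T\to1$. Writing $B_T(u,v)=b_T(u,v)\chi(u-v)$, we conclude that
$$G(T+u,T+v)=-q_T(v)\int_0^1(\partial_vB_T)\big(u,v-\lambda\eta_T(v)\big)\,d\lambda\longrightarrow\chi'(u-v)$$
in the same sense. This proves (c). $\square$

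We can now prove the main theorem.

**Theorem 4.2.** *Let $E$ be a smooth, strictly convex and reflexive Banach space containing an isometric copy of a space $\ell_p(F)$, $1<p<\infty$, which is not a Hilbert space. Let $r_n=r\exp(n^\beta)$, where $r>0$ and $0\le\beta<1/2$. Then there are a densely defined, single-valued, linear maximal monotone operator $A\subset E^*\times E$ and a point $x_0\in E$ such that the sequence (1.2) satisfies*
$$x_n\rightharpoonup0\quad\text{and}\quad\|x_n\|\to1.$$
*If $\beta>0$, then $A$ can be chosen to be a nuclear skew operator defined on all of $E^*$.*

*Proof.* Replacing $F$ by a subspace of dimension one or two, we may assume that $F$ is as in Section 3. Take $M$ and $\varepsilon$ from Theorem 3.5. Fix $\alpha\in(\beta,1/2)$ and take $u_n$ and $G$ from Lemma 4.1. For large $u$ and $v$, put
$$\rho(u)=G(u,u)^{1/2},\qquad G_1(u,v)=\frac{G(u,v)}{\rho(u)\rho(v)}.$$
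Then $\rho(u)\to1$, and $G_1$ also has properties (b) and (c). Since $G_1=1$ on the diagonal, (b) shows that $G_1-g$ vanishes there together with its first derivatives.

We first construct the vectors, reserving a small private coordinate for each of them. Put
$$\lambda_n=(1-n^{-M-1})^{1/p},\qquad c_{kn}=G_1(u_k,u_n)\big(\lambda_k^{-1}\lambda_n^{1-p}-1\big).$$
For large indices, $c_{kn}\ne0$ implies $|u_k-u_n|<3/2$, and hence $1/2\le k/n\le2$. So $c_{kn}=O(n^{-M-1})$.

Choose $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$, and put $\psi_n(u)=\psi(n(u-u_n))$. These functions have disjoint supports for large $n$, because $n(u_{n+1}-u_n)\to\infty$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For large $N$, the kernel
$$H(u,v)=\vartheta(u-u_N)\vartheta(v-u_N)\big(G_1(u,v)-g(u-v)\big)+\sum_{k,n\ge N,\ k\ne n}c_{kn}\psi_k(u)\psi_n(v)$$
is admissible. As $N\to\infty$, its first term tends to $0$ in $\|\cdot\|_M$ by (c), and its second term has norm $O(1/N)$. Fix $N$ so large that $\|H\|_M\le\varepsilon$ and that (a) holds for $k,n>N$. Theorem 3.5 gives unit vectors $Y_n$, $n\ge N$, with
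$$\langle Y_k,JY_n\rangle=\lambda_k^{-1}\lambda_n^{1-p}G_1(u_k,u_n)\qquad(k\ne n).$$

Identify $Y=\ell_p(F)\oplus_p\ell_p(F)$, which is isometric to $\ell_p(F)$, with a subspace of $E$. Let $e_n$ be a unit vector supported in the $n$th coordinate, and put
$$x_n=\rho(u_n)\big(\lambda_nY_n,\ n^{-(M+1)/p}e_n\big)\in Y\qquad(n\ge N).$$
Then $\|x_n\|=\rho(u_n)\to1$ and
$$\langle x_k,Jx_n\rangle=G(u_k,u_n)\qquad(k,n\ge N).\tag{4.3}$$
Each $x_n$ has finite support, and each coordinate lies in finitely many of these supports. In particular, $x_n\rightharpoonup0$. Suitable multiples $w_n$ of $(0,e_n)$ satisfy
$$\langle w_k,Jx_n\rangle=\delta_{kn},\qquad\|w_n\|=O(n^{M+1}).\tag{4.4}$$

We next construct the operator. For $n>N$, put $z_n=Jx_n$ and $a_n=(x_{n-1}-x_n)/r_n$. By (4.3) and Lemma 4.1(a),
$$\langle a_k,z_n\rangle=-\langle a_n,z_k\rangle\qquad(k,n>N).\tag{4.5}$$
Let $D$ be the space of all $z\in E^*$ whose restriction to $Y$ has finite support. It contains every $z_n$. It is dense in $E^*$, since finitely supported functionals are dense in $Y^*$ and the restriction mapping $E^*\to Y^*$ is open. For $z\in D$, put
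$$A_0z=\sum_{n>N}\langle w_n,z\rangle a_n-\sum_{n>N}\langle a_n,z\rangle w_n-\sum_{k,n>N}\langle w_n,z\rangle\langle a_n,z_k\rangle w_k.\tag{4.6}$$
By the support properties, only finitely many terms are nonzero. By (4.5), $\langle A_0z,z\rangle=0$. By (4.4) and (4.5), $A_0z_n=a_n$ for $n>N$.

Let $A$ be an extension of $A_0$ given by Lemma 2.2. Then $x_{n-1}=x_n+r_nAJx_n$, that is,
$$x_n=P_{r_n}x_{n-1}\qquad(n>N).$$
If $\beta=0$, the parameters are constant, and it suffices to renumber the sequence so that it starts at $x_N$.

Finally, let $\beta>0$. We have $\|a_n\|=O(1/r_n)$, and (4.5) then gives $|\langle a_n,z_k\rangle|=O((r_kr_n)^{-1/2})$. Since $r_n$ grows faster than every power of $n$, (4.4) shows that (4.6) is an absolutely convergent series of rank-one operators. It defines a nuclear skew operator $A:E^*\to E$ with $Az_n=a_n$. This operator is maximal monotone by Lemma 2.2, since it has no proper single-valued extension. We obtain the missing initial terms by putting $x_{n-1}=x_n+r_nAJx_n$ for $n=N,N-1,\dots,1$. $\square$

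## 5. Strong convergence theorem

In this section, $E$ is smooth and uniformly convex, $A\subset E^*\times E$ is odd and maximal monotone, and $\{x_n\}$ is given by (1.2). Put
$$\sigma_n=r_1+\dots+r_n,\quad z_n=Jx_n,\quad a_n=\frac{x_{n-1}-x_n}{r_n},\quad d_n=\langle a_n,z_n\rangle.$$
As in the Hilbert space theory [1, 5], we compare $(z_k,a_k)\in A$ with $\pm(z_l,a_l)\in A$ and obtain
$$|\langle a_k,z_l\rangle+\langle a_l,z_k\rangle|\le d_k+d_l.\tag{5.1}$$
In particular, $d_n\ge0$. Since $\|x_n\|^2+r_nd_n=\langle x_{n-1},z_n\rangle\le\|x_{n-1}\|\|x_n\|$, the norms $\|x_n\|$ decrease to a limit $L$, and
$$r_nd_n\le\|x_0\|\big(\|x_{n-1}\|-\|x_n\|\big).\tag{5.2}$$

**Lemma 5.1.** *Suppose that $\sigma_n\to\infty$ and that there are integers $m_i<n_i$ with $m_i\to\infty$ and*
$$\frac{\sigma_{n_i}}{\sigma_{n_i}-\sigma_{m_i}}\max_{m_i\le l\le n_i}\|x_l-x_{n_i}\|\to0.\tag{5.3}$$
*Then $\{x_n\}$ converges strongly to a point of $J^{-1}A^{-1}0$.*

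*Proof.* Put $T_i=\sigma_{n_i}-\sigma_{m_i}$ and $y_i^*=T_i^{-1}\sum_{m_i<l\le n_i}r_lz_l$. Passing to a subsequence, we may assume that $y_i^*\rightharpoonup y^*$, where $\|y^*\|\le L$. By (5.3), $\langle x_{n_i},y_i^*\rangle\to L^2$.

Fix $h$. Multiply (5.1) by $r_kr_l/T_i$ and sum over $h<k\le n_i$ and $m_i<l\le n_i$. Using (5.2) and $\|z_k\|\le\|x_0\|$, we get
$$|\langle x_h-x_{n_i},y_i^*\rangle|\le\|x_0\|\big(\|x_h\|-L\big)+2\|x_0\|\frac{\sigma_{n_i}}{T_i}\|x_{m_i}-x_{n_i}\|.$$
Letting $i\to\infty$ gives $|\langle x_h,y^*\rangle-L^2|\le\|x_0\|(\|x_h\|-L)$. If $L>0$, it follows that $\|x_h+x_k\|\to2L$ as $h,k\to\infty$. So $\{x_n\}$ is a Cauchy sequence by uniform convexity. If $L=0$, then $x_n\to0$.

Let $u$ be the limit, so that $z_n\rightharpoonup Ju$. For $(z,a)\in A$,
$$0\le\sum_{k=1}^nr_k\langle a_k-a,z_k-z\rangle=\sum_{k=1}^nr_kd_k-\langle x_0-x_n,z\rangle-\sum_{k=1}^nr_k\langle a,z_k-z\rangle.$$
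Dividing by $\sigma_n$ and letting $n\to\infty$, we obtain $\langle-a,Ju-z\rangle\ge0$. Maximality gives $0\in AJu$. $\square$

**Theorem 5.2.** *Let $E$ be a smooth and uniformly convex Banach space and let $A\subset E^*\times E$ be an odd maximal monotone operator. Assume one of the following:*

(a) *$\sum_n\delta_E(cr_n/\sigma_n)=\infty$ for every $c\in(0,1]$;*

(b) *$r_n=r\exp(n^\beta)$ with $r>0$ and $\beta\ge1/2$, and $E$ is either 2-uniformly convex or a space $L_p(\mu)$ with $1<p<\infty$.*

*Then, for every $x_0\in E$, the sequence (1.2) converges strongly to a point of $J^{-1}A^{-1}0$. If $A$ is linear, the limit is $Rx_0$, where $R$ is the sunny generalized nonexpansive retraction of $E$ onto $J^{-1}A^{-1}0$.*

*Proof.* Oddness gives $\langle a,z\rangle\ge0$ for $(z,a)\in A$, so $0\in A0$ by maximality. In proving convergence we may therefore assume that $L>0$.

Assume (a). Then $\sum_nr_n/\sigma_n=\infty$, and so $\sigma_n\to\infty$. Since $d_n\ge0$, we have $\|(x_{n-1}+x_n)/2\|\ge\|x_n\|$. The definition of $\delta_E$ now gives
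$$L\,\delta_E\big(\|x_{n-1}-x_n\|/\|x_0\|\big)\le\|x_{n-1}\|-\|x_n\|.$$
The right-hand side is summable. Hence (a) forces $\liminf_n(\sigma_n/r_n)\|x_{n-1}-x_n\|=0$, and Lemma 5.1 applies with $m_i=n_i-1$.

Assume (b). For $1\le k\le n$, we have $n^\beta-k^\beta\ge\sqrt n-\sqrt k\ge(n-k)/(2\sqrt n)$. Summing a geometric series gives
$$\sigma_n\le(1+2\sqrt n)\,r_n.\tag{5.4}$$
Thus $\sum_n(r_n/\sigma_n)^2=\infty$, and (a) holds if $E$ is 2-uniformly convex.

It remains to treat $L_p(\mu)$ with $p>2$. We use the Mazur map $\Psi(s)=|s|^{p/2}\operatorname{sgn}s$. There are $c,C>0$ such that, for all real $s,t$,
$$c|s-t|^p\le|\Psi(s)-\Psi(t)|^2\le C\big(|s|^p-|t|^p-p|t|^{p-2}t(s-t)\big).\tag{5.5}$$
Indeed, the three expressions are continuous, homogeneous of degree $p$ and positive for $s\ne t$. Near a point with $s=t\ne0$, the last two are comparable to $(s-t)^2$.

Since $d_n\ge0$, integrating the second inequality gives
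$$\|\Psi(x_{n-1})-\Psi(x_n)\|_{L_2}^2\le C\big(\|x_{n-1}\|^p-\|x_n\|^p\big).$$
Put $\Delta_i=\|x_{i^2}\|^p-\|x_{(i+1)^2}\|^p$. The first inequality in (5.5) and the Cauchy–Schwarz inequality yield
$$c\max_{i^2\le l\le(i+1)^2}\|x_l-x_{(i+1)^2}\|^p\le C(2i+1)\Delta_i.$$
As $\sum_i\Delta_i<\infty$, the right-hand side tends to $0$ along a subsequence. By (5.4),
$$\sigma_{i^2}\le(2i+1)r_{i^2}\le\sigma_{(i+1)^2}-\sigma_{i^2}.$$
So, for the indices $i^2$ and $(i+1)^2$, the first factor in (5.3) is at most $2$. Lemma 5.1 applies along the subsequence.

Finally, let $A$ be linear and let $u$ be the limit. If $z\in A^{-1}0$, then $\langle a_n,z_n+\lambda z\rangle\ge0$ for all real $\lambda$, so $\langle a_n,z\rangle=0$. Hence $x_0-u$ annihilates the subspace $A^{-1}0$, which contains $Ju$. Lemma 2.1 gives $u=Rx_0$. $\square$

## 6. Applications

We first show that, among $\ell_p$-sums, the conclusion of Theorem 1.1 singles out the Hilbert spaces.

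**Corollary 6.1.** *Let $F\ne\{0\}$ be a smooth, strictly convex and reflexive Banach space, let $1<p<\infty$ and put $E=\ell_p(F)$. The following are equivalent:*

(a) *$p=2$ and the norm of $F$ comes from an inner product;*

(b) *$\{P_1^nx\}$ converges strongly for every odd maximal monotone $A\subset E^*\times E$ and every $x\in E$;*

(c) *$\{P_1^nx\}$ converges strongly for every single-valued linear maximal monotone $A\subset E^*\times E$ and every $x\in E$;*

(d) *the sequence (1.2) converges strongly for every nuclear skew operator $A:E^*\to E$, every $x_0\in E$ and every positive sequence $r_n\to\infty$.*

*Proof.* The space $E$ is smooth, strictly convex and reflexive. By Theorem 1.1, (a) implies (b) and (d). Clearly (b) implies (c). If (a) fails, Theorem 4.2 with $\beta=0$ and $r=1/e$ shows that (c) fails. With $\beta=1/3$, it shows that (d) fails. $\square$

We next determine the critical exponent for the parameters.

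**Corollary 6.2.** *Let $E$ be an infinite-dimensional space $L_p(\mu)$ with $1<p<\infty$ and $p\ne2$, or a smooth 2-uniformly convex space satisfying the hypothesis of Theorem 4.2. Let $r_n=r\exp(n^\beta)$, where $r>0$ and $\beta\ge0$. The following are equivalent:*

(a) *$\beta\ge1/2$;*

(b) *the sequence (1.2) converges strongly for every odd maximal monotone $A\subset E^*\times E$ and every $x_0\in E$;*

(c) *the sequence (1.2) converges strongly for every single-valued linear maximal monotone $A\subset E^*\times E$ and every $x_0\in E$.*

*Proof.* Theorem 5.2 shows that (a) implies (b), and (b) implies (c). An infinite-dimensional $L_p(\mu)$ contains $\ell_p$ isometrically. So, in both cases, (c) implies (a) by Theorem 4.2. $\square$

For example, let $F$ be the plane with the $\ell_s$ norm, where $1<s<2$. Then Corollary 6.2 applies to $E=\ell_2(F)$, whose Banach–Mazur distance from $\ell_2$ is at most $2^{1/s-1/2}$. Thus constant parameters suffice for the Hilbert norm, while the critical exponent is $1/2$ for equivalent norms arbitrarily close to it.
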